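\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\DeclareMathOperator*{\Res}{Res}

\title{Only two weakly self-consistent journal rankings \\ allow the elimination of journals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{flushright}
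In der Beschr\"ankung zeigt sich erst der Meister.\footnote{``\emph{It is in limitation that the master first shows himself.}''} \\
(Johann Wolfgang von Goethe: \emph{Natur und Kunst})
\end{flushright}

\begin{abstract}
\noindent
A self-consistent journal ranking is known to be sensitive to the merging of journals by adding up their citations. We ask whether some other rule of aggregation could preserve the ranking. We consider neutral ranking methods on irreducible citation networks without self-citations, and allow real weights both in the networks and in self-consistency. Exactly two weakly self-consistent methods permit every group of outside journals to be replaced by citations among the journals in contact with it, whatever the rest of the network is: the Pinski--Narin (fair bets) method and its dual. No self-consistent method permits this. If the outside may instead be summarised continuously by a bounded number of real parameters, then weak self-consistency, continuity, and bridge journal independence leave exactly a one-parameter family, which joins these two methods through least squares.

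\medskip\noindent
\textbf{\emph{MSC} class}: 91B14, 91A80, 39B22

\noindent
\textbf{\emph{JEL} classification number}: C44, D71
\end{abstract}

\section{Introduction}

An empirical journal ranking covers only a part of the literature, so the remaining journals have to be dropped or compressed. \citet{Csato2019} shows that the most obvious compression is not innocent. If a method is self-consistent, that is, it rewards better citation records against better competitors, then uniting two journals and adding up their citations can change the ranking of the others. In the opposite direction, \citet{PHV2004} and \citet{SV2006} characterise eigenvector methods by means of an axiom under which the relative scores survive the removal of a journal, provided that its citations are redistributed proportionally.

In both cases the formula of aggregation is written into the axiom. It therefore remains unclear whether the impossibility is the fault of summation, and whether the eigenvector methods are singled out merely because the formula suits them. We leave the formula unspecified and ask which methods admit \emph{any} exact aggregation.

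Our methods are ordinal and neutral, and are defined on irreducible real-weighted networks without self-citations. Self-consistency is accordingly stated with real weights. We mostly use a weak version, which demands a strictly higher rank only for a strictly better citation record. There are two main results.

Theorem~\ref{T1} uses only two axioms. Suppose that a weakly self-consistent method allows every group of outside journals to be replaced by some citations among the journals in contact with it. The replacement must not depend on the rest of the network, but it need not have any regularity. Then the method is that of \citet{PN1976} or its dual, and the replacement is unique. For the Pinski--Narin method it is the proportional redistribution, which thus becomes a conclusion instead of an assumption. Under full self-consistency, no rule of elimination works.

Theorem~\ref{T2} allows the outside to be summarised by a list of real numbers with any meaning, if the list is continuous in the citations and its length does not grow with the number of outside journals. Among weakly self-consistent, continuous methods satisfying bridge journal independence, such a summary exists exactly for a one-parameter family of random walker methods. Its ends are the two methods above and its midpoint is least squares. The Bradley--Terry ranking has no such summary. If the summary has to be a citation network with a fixed number of artificial journals, only the two ends remain.

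The methods themselves are known. \citet{CMP2007} proposed one half of the family for college football, and the least squares equations appear in their expansion around the midpoint. Bridge journal independence comes from \citet{GHL2014}. \citet{SV2005} give an ordinal characterisation of fair bets by different axioms. \citet{CS1998} prove that self-consistent scores solve a monotone implicit system. We need an additive system, and obtain it by a separation argument in the spirit of \citet{Young1975}.

Theorem~\ref{T2} resembles the Pitman--Koopman--Darmois theorem on sufficient statistics \citep{Koopman1936}. It is also related to the reduction of nonlinear electrical networks \citep{SBH2024}. In particular, \citet{Chen2026} uses parallel three-armed stars and a dimension count to show that nonlinear power-law networks cannot be compressed, and Lemma~\ref{Lrank} rests on a similar count. In that literature the potentials and the network equations are given. Here both have to be derived from rankings, and the unknown edge law is then determined.

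Section~\ref{S2} describes the model and Section~\ref{S3} the axioms. Section~\ref{S4} states and proves the results, and Section~\ref{S5} discusses their scope.

\section{The journal ranking problem} \label{S2}

A \emph{citation matrix} on a finite non-empty set $N$ of journals is a nonnegative real matrix $C=[c_{ij}]$ with zero diagonal, where $c_{ij}$ measures the citations that $i$ receives from $j$. Put $m_{ij}=c_{ij}+c_{ji}$, and call $j$ a \emph{competitor} of $i$ if $m_{ij}>0$. Matrices on different sets are added on the union of these sets, after padding with zeros.

The pair $(N,C)$ is a \emph{problem} if $C$ is irreducible: each journal can be reached from every other one along citations. A single journal forms a problem. A \emph{ranking method} assigns to each problem a weak order $\succeq$ on $N$, with strict part $\succ$ and indifference $\sim$. Every method is assumed to be \emph{neutral}, that is, to commute with the renaming of journals.

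\begin{definition}
\emph{Random walker methods}: For $\lambda\in\R$, let $\chi_\lambda(x)=(e^{\lambda x}-1)/\lambda$, with $\chi_0(x)=x$. For $\theta\in[0,1]$, put
\begin{equation} \label{law}
\lambda=1-2\theta,\qquad \varphi=1+(1-\theta)\chi_\lambda,\qquad \psi=1-\theta\chi_\lambda .
\end{equation}
The method $R^\theta$ ranks the journals by the scores $s_i$ that solve
\begin{equation} \label{bal}
\sum_j\bigl[c_{ij}\varphi(s_j-s_i)-c_{ji}\psi(s_j-s_i)\bigr]=0\qquad\text{for all } i\in N.
\end{equation}
\end{definition}

The solution exists and is unique up to an additive constant. For $\theta=1/2$, the summand is $c_{ij}-c_{ji}+m_{ij}(s_j-s_i)/2$, so $R^{1/2}$ is the \emph{least squares} method. Otherwise, let $C^\theta=(1-\theta)C+\theta C^\top$ and $v_i=e^{\lambda s_i}$. Multiplication by $\lambda v_i$ turns \eqref{bal}, term by term, into
\begin{equation} \label{markov}
\sum_j\bigl[c^\theta_{ij}v_j-c^\theta_{ji}v_i\bigr]=0,
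\end{equation}
the stationarity condition of an irreducible Markov chain.

Thus $R^0$ ranks by the influence weights of \citet{PN1976}, which measure influence per reference and are also known as fair bets \citep{Daniels1969}. Its \emph{dual} $R^1$ applies $R^0$ to $C^\top$ and reverses the order. \citet{CMP2007} consider $0<\theta<1/2$.

\section{Axioms of journal ranking} \label{S3}

\subsection{Aggregation by an unspecified rule}

We split a network into the field to be ranked and its environment. They meet in a finite non-empty set $B$ of \emph{contact journals}.

\begin{definition}
\emph{Environment and field}: An \emph{environment} $(X,E)$ of $B$ consists of a finite set $X$ of outside journals, disjoint from $B$, and a citation matrix $E$ on $B\cup X$ in which every outside journal can reach $B$ and be reached from $B$. A \emph{field} is a citation matrix $A$, not necessarily irreducible, on a set $F\supseteq B$ that contains no outside journal. Environments $E$ and $E'$ of $B$ are \emph{equivalent} if $A+E$ and $A+E'$ induce the same ranking on $F$ for every field such that both matrices are irreducible.
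\end{definition}

\begin{axiom}
\emph{Reducibility} ($RED$): Every environment $(X,E)$ of every contact set $B$ is equivalent to an environment $(\emptyset,D)$ of $B$ such that $A+D$ is irreducible whenever $A+E$ is. We call $D$ a \emph{reduction} of $E$.
\end{axiom}

Nothing is assumed about how $D$ depends on $E$. The next property does not even ask that the aggregate should consist of citations.

\begin{axiom}
\emph{Finite summary} ($FS$): A \emph{finite summary} for $B$ is a map from the environments of $B$ to some $\R^d$, continuous in $E$ for each fixed $X$, such that environments with the same image are equivalent. A method satisfies $FS$ if every contact set has a finite summary.
\end{axiom}

The number $d$ may depend on $B$ but not on $X$. Some regularity is necessary here, since a single real number can encode any environment.

\subsection{Self-consistency}

A \emph{pairing} of two different journals $i$ and $j$ is a finite list of tuples $(w_p;k_p,r_p;\ell_p,r'_p)$ with $w_p>0$, $k_p,\ell_p\in N$, and $r_p,r'_p\in[0,1]$, such that for all $k\in N$
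\begin{align*}
c_{ik}&=\sum_{p:\,k_p=k}w_pr_p, & c_{ki}&=\sum_{p:\,k_p=k}w_p(1-r_p),\\
c_{jk}&=\sum_{p:\,\ell_p=k}w_pr'_p, & c_{kj}&=\sum_{p:\,\ell_p=k}w_p(1-r'_p).
\end{align*}
Each tuple sets a match of $i$ against $k_p$, with result $r_p$, beside an equally weighted match of $j$ against $\ell_p$, with result $r'_p$. Journal $i$ \emph{dominates} $j$ through the pairing if $r_p\ge r'_p$ and $k_p\succeq\ell_p$ for all $p$.

\begin{axiom}
\emph{Weak self-consistency} ($WSC$): If $i$ dominates $j$ through a pairing, then $i\succeq j$. Moreover, $i\succ j$ if $r_p>r'_p$ for some $p$.
\end{axiom}

\begin{axiom}
\emph{Self-consistency} ($SC$): $WSC$ holds, and domination also implies $i\succ j$ if $k_p\succ\ell_p$ for some $p$.
\end{axiom}

Self-consistency goes back to \citet{CS1997}. The version in \citet{Csato2019} uses matches of unit weight, and is therefore silent unless all $m_{ij}$ are integers. We allow all positive weights because an aggregate need not be integral.

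\subsection{Two auxiliary properties}

\begin{axiom}
\emph{Bridge journal independence} ($BJI$): If the problems $(N,C)$ and $(N',C')$ have exactly one journal in common, then $C+C'$ and $C$ induce the same ranking on $N$.
\end{axiom}

Note that $RED$ implies $BJI$, as the only citation matrix on one contact journal is zero.

\begin{axiom}
\emph{Continuity} ($CON$): For fixed $N$ and $i,j\in N$, the matrices that give $i\succ j$ form a relatively open subset of the irreducible citation matrices on $N$.
\end{axiom}

\section{The compatibility of the axioms} \label{S4}

We begin with an example that separates the two forms of self-consistency.

\begin{example} \label{Ex}
Let
\[
C=\begin{bmatrix}0&2&1&0\\0&0&0&1\\1&0&0&0\\1&0&0&0\end{bmatrix}.
\]
For $\theta=0$, the vector $v=(2,1,2,2)$ solves \eqref{markov}, so $1\succ2$ and $3\sim4$. Journals $3$ and $4$ are each cited once by $1$, while $3$ cites $1$ and $4$ cites $2$. Hence $SC$ would demand $3\succ4$, and $R^0$ violates it. The transposed matrix shows the same for $R^1$.
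\end{example}

\begin{theorem} \label{T1}
A ranking method satisfies $WSC$ and $RED$ if and only if it is the Pinski--Narin method $R^0$ or its dual $R^1$. Under either method, every environment has exactly one reduction.
\end{theorem}

\begin{corollary} \label{C1}
No ranking method satisfies $SC$ and $RED$.
\end{corollary}

\begin{theorem} \label{T2}
For a ranking method satisfying $WSC$, $CON$, and $BJI$, the following are equivalent:
\begin{enumerate}
\item[(a)] a contact set of three journals has a finite summary;
\item[(b)] the method satisfies $FS$;
\item[(c)] the method is $R^\theta$ for some $\theta\in[0,1]$.
\end{enumerate}
Every $R^\theta$ satisfies $WSC$, $CON$, and $BJI$. It satisfies $SC$ if and only if $0<\theta<1$.
\end{theorem}

The next statement covers rules that merge the outside into one journal, or into any fixed number of journals.

\begin{corollary} \label{C2}
Let a method satisfy $WSC$, $CON$, and $BJI$. Fix a contact set $B$ of three journals and a finite set $X^*$ of artificial journals. Suppose that each environment $(X,E)$ of $B$ is assigned an equivalent environment $(X^*,E^*)$, continuously in $E$ for each $X$, such that $A+E^*$ is irreducible whenever $A+E$ is. Then the method is $R^0$ or $R^1$, and hence violates $SC$.
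\end{corollary}

We first verify the properties of $R^\theta$. For the converse, we construct a numerical scale from the rankings, show that it obeys equations of the form \eqref{bal}, and finally identify $\varphi$ and $\psi$. Throughout, we write
\[
H_r=r\varphi-(1-r)\psi .
\]

\subsection{Properties of the random walker methods}

\begin{lemma} \label{Lsuff}
Every $R^\theta$ satisfies $WSC$, $CON$, $BJI$, and $FS$, and it satisfies $SC$ if $0<\theta<1$. The methods $R^0$ and $R^1$ satisfy $RED$, with unique reductions.
\end{lemma}

\begin{proof}
The normalised solution of \eqref{bal} is continuous in $C$, which gives $CON$. If two problems share one journal, their solutions can be shifted to agree there, and together they solve the sum. This gives $BJI$.

\emph{Self-consistency.} The function $H_r=2r-1+[r(1-\theta)+(1-r)\theta]\chi_\lambda$ is strictly increasing in $r$ because $\varphi(x)+\psi(x)=1+e^{\lambda x}$. It is nondecreasing in its argument, and strictly increasing if the bracket is positive. Let $i$ dominate $j$, and suppose $s_i\le s_j$. Then
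\[
H_{r_p}(s_{k_p}-s_i)\ge H_{r'_p}(s_{\ell_p}-s_j)\qquad\text{for all } p.
\]
By \eqref{bal}, the $w_p$-weighted sum of either side is zero, so all these are equalities. Hence $r_p=r'_p$ for all $p$. If the bracket is positive for $r_p$, we also get $s_i=s_j$ and $s_{k_p}=s_{\ell_p}$. It is positive for at least one $p$, since $i$ both gives and receives citations, and for all $p$ if $0<\theta<1$. This proves $WSC$ and $SC$, respectively.

\emph{Aggregation.} Let $\Delta$ be the diagonal matrix of the column sums of $E$ belonging to $X$, and put
\begin{equation} \label{red}
D(E)=E_{BB}+E_{BX}(\Delta-E_{XX})^{-1}E_{XB}.
\end{equation}
The inverse equals $\Delta^{-1}\sum_{n\ge0}(E_{XX}\Delta^{-1})^n$, which converges because every outside journal can reach $B$. So $D(E)\ge0$, and an entry is positive exactly when there is a corresponding citation path with all interior journals in $X$. Thus $A+D(E)$ is irreducible whenever $A+E$ is.

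Since $\mathbf 1^\top(\Delta-E_{XX})=\mathbf 1^\top E_{BX}$, the matrices $D(E)$ and $E$ have the same column sums on $B$. For $\theta=0$, the equations of $X$ in $A+E$ give $v_X=(\Delta-E_{XX})^{-1}E_{XB}v_B$. Substitution yields the equations of $A+D(E)$. The diagonal of $D(E)$ cancels from these equations, and we delete it. Hence $D(E)$ is a reduction for $R^0$, and $D(E^\top)^\top$ is one for $R^1$.

As $(A+E)^\theta=A^\theta+E^\theta$, the matrix $D(E^\theta)$ is a finite summary for any $\theta\ne1/2$. For $\theta=1/2$, the equations of $X$ determine $s_X$ as an affine function of $s_B$, continuously in $E$. The contribution of $E$ to the equations of $B$ is then affine in $s_B$, and its coefficients form a finite summary.

\emph{Uniqueness.} Let $D$ and $D'$ be reductions of $E$ for $R^0$. Given a positive vector $v$ on $B$, take $M$ large and choose $A$ on $B$, positive off the diagonal, with $(A+D)_{ij}=Mv_i$ for $i\ne j$. Then $v$ solves \eqref{markov} for $A+D$. A new journal linked only to $i$ can be given any prescribed positive multiple of the weight of $i$, and can be included in the field. So equivalence preserves the ratios of weights, and $v$ solves \eqref{markov} for $A+D'$ too. Subtraction gives $\sum_j(d_{ij}-d'_{ij})v_j=v_i\sum_j(d_{ji}-d'_{ji})$ for all positive $v$, whence $D=D'$. The case of $R^1$ follows by transposition.
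\end{proof}

\subsection{Measuring differences of rank}

From here up to Lemma~\ref{Lid}, fix a method that satisfies $WSC$ and either $RED$ (the \emph{reducible case}) or $CON$ and $BJI$ (the \emph{continuous case}). Thus $BJI$ holds in both cases.

For $w>0$ and $0<r<1$, a \emph{$(w,r)$-leaf} at journal $i$ is a new journal $j$ with $c_{ji}=wr$, $c_{ij}=w(1-r)$, and no other citations. Given a problem $C$, attach infinitely many leaves of every type to every journal, do the same with the new journals, and so on. Any finite set of journals then lies in a problem obtained from $C$ by finitely many attachments. By $BJI$, the rankings of these problems agree, so they define a single weak order.

We call its indifference classes \emph{levels}. They form a totally ordered set $\Omega_C$, and $[i]$ denotes the level of $i$. By $BJI$, comparisons between these levels do not change if another problem is attached at a single journal.

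\begin{lemma} \label{Lgroup}
The level of a $(w,r)$-leaf at $i$ depends only on $[i]$; denote it by $T_{w,r}[i]$. The maps $T_{w,r}$ are increasing bijections of $\Omega_C$, strictly increasing in $r$, and
\[
T_{w,1/2}=\id,\qquad T_{w,1-r}=T_{w,r}^{-1},\qquad T_{nw,r}=T_{w,r}\quad(n=1,2,\dots).
\]
They generate a group $\Gamma$ that does not depend on $C$. For $g,h\in\Gamma$, the comparison of $g\omega$ and $h\omega$ is the same for all $C$ and all $\omega\in\Omega_C$. It defines a total order on $\Gamma$ that is invariant under left and right multiplication.
\end{lemma}

\begin{proof}
Applying $WSC$ to two fresh leaves shows that $T_{w,r}$ is well defined, nondecreasing, and strictly increasing in $r$.

A product $g$ of such maps corresponds to a path of successive leaves. By $BJI$, the comparison of $g\omega$ with $\omega$ is that of the two ends of this path, taken as a problem on its own. So it depends on neither $C$ nor $\omega$. The paths of $T_{w,1/2}$ and $T_{w,1-r}T_{w,r}$ have a symmetry that exchanges their ends. By neutrality, both maps are the identity. Hence all products are increasing bijections, and the statements on $\Gamma$ follow by considering $g^{-1}h$.

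Finally, let $j$ be a $(w,r)$-leaf at $i$, and attach $n-1$ leaves of type $(w,1-r)$ to $j$. They have level $[i]$. Then $j$ and an $(nw,r)$-leaf at $i$ dominate each other, so they are tied.
\end{proof}

We shall use H\"older's theorem: an Archimedean totally ordered group is order-isomorphic to a subgroup of $(\R,+)$ \citep{Fuchs1963}. Our aim is the following property.

\begin{quote}
\textbf{(S)} The ordered group $\Gamma$ can be identified with $\R$; its action is written $\omega+x$. We have $T_{w,r}=\delta(r)$ for all $w$, where $\delta$ is continuous and strictly increasing. If $\omega<\omega'$, then $\omega+\varepsilon<\omega'$ for some $\varepsilon>0$.
\end{quote}

Under (S), the range $I$ of $\delta$ is an open interval, and it is symmetric about $0$ because $\delta(1-r)=-\delta(r)$. Moreover, if $\omega+x\le\omega'\le\omega+y$ for some reals $x,y$, then $\omega'=\omega+z$ for $z=\sup\{x:\omega+x\le\omega'\}$. Indeed, the last part of (S) excludes both strict inequalities. We then say that the levels have the \emph{real difference} $\omega'-\omega=z$.

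\begin{lemma} \label{Lcases}
In the continuous case, (S) holds. In the reducible case, any two levels satisfy $\omega'=T_{w,r}\omega$ for some $(w,r)$, so every element of $\Gamma$ is some $T_{w,r}$.
\end{lemma}

\begin{proof}
In the continuous case, $T_{w,r}=T_{1,r}$ holds for rational $w$ by Lemma~\ref{Lgroup}, and thus for all $w$ by $CON$. Write $T_r$ for this map. Given $g>\id$ and $r_0$, applying $CON$ to a fixed finite tree gives
\begin{equation} \label{near}
g^{-1}T_{r_0}<T_r<gT_{r_0}\qquad\text{for all $r$ near } r_0.
\end{equation}
Consider the subgroup $\Gamma_g=\{h:g^{-n}<h<g^n\text{ for some }n\ge1\}$. By \eqref{near}, the coset $\Gamma_gT_r$ is locally constant in $r$, hence constant. As $T_{1/2}=\id$, we get $\Gamma_g=\Gamma$. So $\Gamma$ is Archimedean and embeds in $\R$. It is uncountable, hence dense, and \eqref{near} shows that $\delta(r)=T_r$ is continuous. Therefore $\Gamma$ contains an interval and equals $\R$. If $\omega<\omega'$, then $CON$ gives $T_r\omega<\omega'$ for $r$ slightly above $1/2$.

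In the reducible case, take journals $i\ne j$ of levels $\omega,\omega'$ in a finite extension $E$ of $C$. Regard $E$ as an environment of $\{i,j\}$. Its reduction $D$ is irreducible, as the field $A=0$ shows. So $j$ is a $(w,r)$-leaf at $i$ in $D$ for some $(w,r)$. Now let the only citations of the field be those of another $(w,r)$-leaf at $i$. This leaf is tied with $j$ in $A+D$, and hence in $A+E$.
\end{proof}

\subsection{Balance equations}

\begin{lemma} \label{Lbal}
There exist a nondecreasing $\varphi:\Gamma\to\R$ and a nonincreasing $\psi:\Gamma\to\R$, with $\varphi(\id)=\psi(\id)=1$, such that the following holds for any journal $i$ of any problem. If $g_j[i]\ge[j]$ for all competitors $j$ of $i$, then
\begin{equation} \label{ineq}
\sum_j\bigl[c_{ij}\varphi(g_j)-c_{ji}\psi(g_j)\bigr]\ge0.
\end{equation}
If $g_j[i]\le[j]$ for all competitors $j$, then the reverse inequality holds.
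\end{lemma}

\begin{proof}
Let $V$ be the real vector space with basis $\va_g,\vb_g$ ($g\in\Gamma$). Call $\sum_j(c_{ij}\va_{g_j}+c_{ji}\vb_{g_j})$ an \emph{upper record} of $i$ in the first situation of the lemma, a \emph{lower record} in the second, and an \emph{exact record} if both apply. The zero vector is an exact record. A sum of upper records is an upper record: take disjoint copies of the problems and identify the journals concerned. The same holds for lower records.

Partially order the basis by $\va_g\ge\va_h$, $\vb_g\ge\vb_h$, and $\va_g\ge\vb_h$ whenever $g\ge h$. Let $\mathcal K$ be the convex cone generated by the differences $\mathbf p-\mathbf q$ of basis vectors with $\mathbf p>\mathbf q$. Let $P$ consist of the vectors that have a positive integer multiple of the form $\kappa+\mu-\nu$, where $\kappa\in\mathcal K$, $\mu$ is an upper record, and $\nu$ is a lower record. Then $P$ is closed under addition and under multiplication by nonnegative rationals. Put $\vu=\va_\id-\vb_\id\in\mathcal K$.

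\emph{Step 1: $-\vu\notin P$.} Otherwise $\nu-\mu=\kappa+n\vu$ with $n\ge1$. Write $\nu-\mu=\sum t_{\mathbf{pq}}(\mathbf p-\mathbf q)$, where $t_{\mathbf{pq}}\ge0$ and $\mathbf p>\mathbf q$ range over a fixed finite set of basis vectors, and minimise $\sum t_{\mathbf{pq}}$. No basis vector then occurs both as a larger and as a smaller element, since replacing $(\mathbf p-\mathbf q)+(\mathbf q-\mathbf q')$ by $\mathbf p-\mathbf q'$ would lower the sum. So $\sum t_{\mathbf{pq}}\mathbf p$ and $\sum t_{\mathbf{pq}}\mathbf q$ are the positive and negative parts of $\nu-\mu$.

Pair the common part of $\nu$ and $\mu$ with itself. All the mass of $\nu$ is now paired with that of $\mu$, and in each pair the basis vector from $\nu$ is at least as large. Some pair has the form $(\va_g,\vb_h)$, because the coefficients of the vectors $\va_g$ in $\kappa+n\vu$ have a positive sum.

Let $\nu$ and $\mu$ be records of journals $i$ and $j$ in disjoint problems. Join the problems by $c_{ij}=c_{ji}=1$. By $BJI$ and neutrality, $i\sim j$. Read $\va$ as result $1$ and $\vb$ as result $0$, split the pairs among the competitors involved, and pair the new match of $i$ with the new match of $j$. Paired old competitors $k$ of $i$ and $\ell$ of $j$ satisfy $[k]\ge g[i]\ge h[j]\ge[\ell]$ for some $g\ge h$. So $i$ dominates $j$, with a strictly better result in some pair. This contradicts $WSC$.

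\emph{Step 2: For each $\vv\in V$, there is a rational $q\ge0$ with $q\vu\pm\vv\in P$.} The vectors with this property form a rational subspace $V_0$, which contains all exact records. If $\vv\in V_0$ and both $\vv'$ and $\vv-\vv'$ lie in $\mathcal K$, then $\vv'\in V_0$. Call $g$ \emph{tame} if all real multiples of $\va_g$ and $\vb_g$ lie in $V_0$. We must show that every $g$ is tame. The identity is tame, because for $t>0$ we have $t\vu\in V_0$, and $t(\va_\id+\vb_\id)$ is an exact record.

Suppose that $c\va_g+c'\vb_g\in V_0$ for some $c,c'>0$. We claim that every $h$ between $\id$ and $g$, inclusive, is tame. If $g\ge\id$, the vector
\[
\vv=c(\va_g-\vb_\id)+c'(\vb_g-\vb_\id)
\]
lies in $V_0$. Let $\vv'$ be $t(\va_h-\vb_\id)$ or $t(\vb_h-\vb_\id)$ with $t>0$. Then $\vv'\in\mathcal K$, and $n\vv-\vv'\in\mathcal K$ for large $n$. Hence $\vv'\in V_0$, as required. If $g\le\id$, use $\vv=c(\va_\id-\va_g)+c'(\va_\id-\vb_g)$ in the same way.

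Two-journal problems now show that every $T_{w,r}$ is tame, which settles the reducible case. In the continuous case, let $x>0$. Take a path $0,1,\dots,n$ of successive $(1,r)$-leaves with $n\ge2$ and $n\delta(r)>x$, and add $c_{0n}=c_{n0}=\eta$. Apply $CON$ with further paths of leaves attached at $0$. For small $\eta>0$, the differences $[1]-[0]$ and $g=[n]-[0]$ are real, the former lies in $I$, and $g>x$. The former is thus tame, and the exact record of journal $0$ gives $\eta(\va_g+\vb_g)\in V_0$. So $x$ is tame. Negative $x$ are treated alike.

\emph{Step 3: Separation.} By Steps 1 and 2, $\rho(\vv)=\inf\{q\in\mathbb Q:q\vu-\vv\in P\}$ is finite, is sublinear over $\mathbb Q$, and satisfies $\rho(\pm\vu)=\pm1$. The Hahn--Banach theorem for real-valued functionals on rational vector spaces gives a $\mathbb Q$-linear $\Lambda\le\rho$. Then $\Lambda(\vu)=1$ and $\Lambda\ge0$ on $P$.

For $\kappa\in\mathcal K$, the additive function $t\mapsto\Lambda(t\kappa)$ is nonnegative for $t\ge0$, so it is linear. Also, $\Lambda$ vanishes on all real multiples of $\va_\id+\vb_\id$. This vector and $\mathcal K$ span $V$, so $\Lambda$ is $\R$-linear. The functions $\varphi(g)=2\Lambda(\va_g)$ and $\psi(g)=-2\Lambda(\vb_g)$ have the required properties.
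\end{proof}

If $g_j[i]=[j]$ for all competitors, then \eqref{ineq} is an equality, which we call the \emph{balance equation} of $i$. For two journals it gives
\begin{equation} \label{leaf}
(1-r)\varphi(T_{w,r})=r\psi(T_{w,r}).
\end{equation}
At each point of $\Gamma$, one of $\varphi$ and $\psi$ is at least $1$. Hence both are positive at $T_{w,r}$.

\begin{lemma} \label{Lred}
Property (S) holds in the reducible case too, and then $I=\R$.
\end{lemma}

\begin{proof}
By Lemma~\ref{Lcases} and \eqref{leaf}, the function $\pi=\varphi/(\varphi+\psi)$ is nondecreasing on $\Gamma$, with $\pi(T_{w,r})=r$ and $\pi(g^{-1})=1-\pi(g)$. We show that it is injective.

Suppose that $T_{w,r}<T_{w',r}$. Let $E$ be the environment of $\{1,2\}$ with one outside journal $o$, linked to $1$ as a $(w,r)$-leaf and to $2$ as a $(w',r)$-leaf. In the problem $E$ we have $1\succ2$, so its reduction $D$ has $d_{12}\ne d_{21}$ by neutrality. Take the field $A=D^\top$. Then $1\sim2$ in $A+D$, and hence in $A+E$. In the latter problem, write $[o]=g[1]=g[2]$. The balance equation of $o$ gives $\pi(g^{-1})=1-r$, so $\pi(g)=r$. The term of $o$ in the balance equation of $1$ therefore vanishes. What remains is $d_{21}-d_{12}=0$, a contradiction.

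Thus $\Gamma$ is order-isomorphic to $(0,1)$, and so is Dedekind complete. It is Archimedean: if the powers of some $g>\id$ had a supremum $h$, then $gh=h$. A Dedekind complete uncountable subgroup of $\R$ is $\R$. Hence $\delta=\pi^{-1}$ is an increasing bijection from $(0,1)$ to $\R$, and is continuous. The last part of (S) holds because all levels have real differences by Lemma~\ref{Lcases}.
\end{proof}

From now on, $\varphi$ and $\psi$ are functions on $\R$. On $I$, the nondecreasing functions $\log\varphi$ and $-\log\psi$ have a continuous and strictly increasing sum by \eqref{leaf}. So both are continuous on $I$, and on no subinterval are both constant. Consequently, for $0<r<1$,
\begin{equation} \label{H}
\begin{gathered}
H_r\text{ is nondecreasing on $\R$, continuous and strictly increasing on $I$,}\\
\text{and } H_r(-\delta(r))=0.
\end{gathered}
\end{equation}
Note also that equivalent environments give the same real differences between the journals of an irreducible field. Indeed, a path of leaves that measures such a difference can be included in the field.

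\subsection{The consequences of aggregation}

Let $B=\{1,2,3\}$. In the continuous case, assume from now on that $B$ has a finite summary. Call an environment of $B$ \emph{simple} if the outside journals exchange citations only with $B$.

Suppose that an outside journal $o$ of a simple environment receives $wr$ and gives $w(1-r)$ citations in total. It is dominated by a $(w,r)$-leaf at the best contact journal, and it dominates such a leaf at the worst one. So, with any irreducible field,
\begin{equation} \label{sand}
\min_{i\in B}\,[i]+\delta(r)\le[o]\le\max_{i\in B}\,[i]+\delta(r).
\end{equation}

\begin{lemma} \label{Lreal}
Let $E$ be a simple environment and $(y,z)\in\R^2$. There are irreducible fields $A$ such that all journals of $A+E$ have real differences, with $([2]-[1],[3]-[1])$ arbitrarily close to $(y,z)$.
\end{lemma}

\begin{proof}
Take a tree on a set $F\supseteq B$ and numbers $\sigma_i$ ($i\in F$) such that $(\sigma_1,\sigma_2,\sigma_3)=(0,y,z)$ and $\sigma_j-\sigma_i\in I$ on every edge. Link $j$ to its neighbour $i$ as an $(M,r)$-leaf, where $\delta(r)=\sigma_j-\sigma_i$. In $A+E$, put $\omega_i=[i]-\sigma_i$ and $\omega^*=\max_{i\in F}\omega_i$.

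We claim that for every $\beta>0$ there is an $\alpha\in(0,\beta/2)$ such that, for all large $M$ and all neighbours $i,j$ in the tree,
\[
\omega_i\ge\omega^*-\alpha\quad\Longrightarrow\quad\omega_j\ge\omega^*-\beta.
\]
Suppose that the premise holds and the conclusion fails. Then $[k]\le[i]+\sigma_k-\sigma_i+\alpha$ for all $k\in F$, and $[j]\le[i]+\sigma_j-\sigma_i-\beta/2$. By \eqref{sand}, the outside journals lie below $[i]$ plus a constant independent of $M$. Insert these upper bounds into \eqref{ineq}, divide by $M$, and use \eqref{H}. The tree edge to $j$ contributes a negative number independent of $\alpha$ and $M$. The contributions of the other tree edges tend to $0$ with $\alpha$. The contribution of $E$ is $O(1/M)$. For small $\alpha$ and large $M$, this contradicts \eqref{ineq}, and the claim follows.

Now choose such constants successively, once for each edge of a longest path, and apply the claim along the tree from a journal that attains $\omega^*$. For any $\beta>0$ and all large $M$, we obtain $\omega^*-\beta\le\omega_i\le\omega^*$ for every $i\in F$. Together with \eqref{sand}, this proves the lemma.
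\end{proof}

Fix $y_0>0$ with $[-3y_0,3y_0]\subset I$, and put $J=\{r:|\delta(r)|<y_0\}$. For $r\in J$, $\varepsilon\ge0$, and $|y|<y_0$, consider the equation
\begin{equation} \label{star}
H_r(-\xi)+\varepsilon H_r(y-\xi)=0.
\end{equation}
By \eqref{H}, its left side is nonincreasing in $\xi$, and is continuous and strictly decreasing on $[-2y_0,2y_0]$. It has a unique root $S_{r,\varepsilon}(y)$, which lies between $\delta(r)$ and $\delta(r)+y$ and is continuous in $y$.

\begin{lemma} \label{Lrank}
Let $f\in\{\varphi,\psi\}$. As $r\in J$ and $\varepsilon\ge0$ vary, the functions
\[
(y,z)\mapsto f\bigl(S_{r,\varepsilon}(y)-z\bigr)\qquad(|y|<y_0,\ z\in\R)
\]
span a finite-dimensional space, modulo equality almost everywhere.
\end{lemma}

\begin{proof}
Let $d$ be the dimension of the summary in the continuous case, and let $d=4$ in the reducible case. Suppose that parameters $(r_m,\varepsilon_m)$, $m=0,\dots,d$, give linearly independent functions, and write $S_m=S_{r_m,\varepsilon_m}$. The monotone function $f$ has countably many discontinuities, so for almost all $(y,z)$ it is continuous at every $S_m(y)-z$. We can thus choose such points $(y_k,z_k)$, $k=0,\dots,d$, for which the matrix
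\begin{equation} \label{mat}
\bigl[f(S_m(y_k)-z_k)\bigr]_{k,m}
\end{equation}
is invertible. It stays invertible when its arguments are perturbed slightly.

Let $E_m$ be the environment with a single outside journal $o=o_m$ and citations
\[
c_{o1}=r_m,\qquad c_{1o}=1-r_m,\qquad c_{o2}=\varepsilon_mr_m,\qquad c_{2o}=\varepsilon_m(1-r_m).
\]
Add $c_{3o}=\eta>0$ if $f=\varphi$, and $c_{o3}=\eta$ if $f=\psi$. Let $y,z,\xi$ be the differences of $2,3,o$ from journal $1$. The balance equation of $o$ is then \eqref{star} with the extra term $-\eta\psi(z-\xi)$ or $\eta\varphi(z-\xi)$, respectively. This term is locally bounded and nonincreasing in $\xi$. Hence, if $\eta$ is small and $(y,z)$ is close to $(y_k,z_k)$, the equation has at most one solution, and any solution is as close to $S_m(y_k)$ as we wish. Fix $\eta$ so small that the resulting perturbations of \eqref{mat} are invertible. The term of $o$ in the balance equation of $3$ is $\pm\eta f(\xi-z)$, with a sign that depends only on $f$.

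\emph{Continuous case.} For $t\in(0,\infty)^{d+1}$, let $E(t)=\sum_mt_mE_m$, with distinct journals $o_m$. By invariance of domain, there is no continuous injection of $(0,\infty)^{d+1}$ into $\R^d$. So $E(t)$ and $E(t')$ are equivalent for some $t\ne t'$. For each $k$, Lemma~\ref{Lreal} gives an irreducible field $A$ such that the differences $(y,z)$ in $A+E(t)$ are close to $(y_k,z_k)$.

All journals of the field have the same differences in $A+E(t')$. The outside journals have real differences there by \eqref{sand}. The balance equation of $o_m$ is only multiplied by a positive constant, so its solution $\xi_{km}$ is the same in both problems. Subtracting the two balance equations of journal $3$ gives
\[
\sum_m(t_m-t'_m)f(\xi_{km}-z)=0.
\]
As this holds for each $k$, a small perturbation of \eqref{mat} annihilates $t-t'$, a contradiction.

\emph{Reducible case.} Here $\varphi$ and $\psi$ are continuous on $I=\R$. Fix a reduction of each $E_m$. With a field from Lemma~\ref{Lreal}, compare the balance equations of journal $3$ before and after the reduction. This expresses $f(\xi-z)$ as a linear combination of
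\[
\varphi(-z),\qquad\psi(-z),\qquad\varphi(y-z),\qquad\psi(y-z),
\]
with coefficients that depend only on $m$. Let $(y,z)\to(y_k,z_k)$ along a sequence on which $\xi$ converges. In the limit we obtain a small perturbation of the $5\times5$ matrix \eqref{mat} with rank at most $4$, again a contradiction.
\end{proof}

The next proof uses the Lagrange inversion formula \citep{Gessel2016}. If $g$ and $\Phi$ are analytic at $0$, and $\zeta(\varepsilon)$ is the local solution of $\zeta=\varepsilon\Phi(\zeta)$, then the coefficient of $\varepsilon^n$ in $g(\zeta(\varepsilon))$ is $\frac1n\Res_{\zeta=0}g'(\zeta)\Phi(\zeta)^n\zeta^{-n}$ for $n\ge1$.

\begin{lemma} \label{Llaw}
After a change of unit in $\Gamma=\R$, the functions $\varphi$ and $\psi$ have the form \eqref{law} for some $\theta\in[0,1]$.
\end{lemma}

\begin{proof}
\emph{Step 1: Regularity.} Take $\varepsilon=0$ in Lemma~\ref{Lrank}. The translates of $f$ by numbers in $(-y_0,y_0)$ span a finite-dimensional space of distributions. Being closed, this space contains their derivatives, so it is invariant under differentiation. Thus $f$ solves a linear differential equation with constant coefficients; compare \citet{AK1964}. It therefore agrees almost everywhere with an exponential polynomial $\sum_\mu p_\mu(x)e^{\mu x}$, with finitely many complex exponents $\mu$. Since $f$ is monotone, it agrees everywhere.

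Let $U$ be the complex span of all translates of $\varphi$ and $\psi$. It is finite-dimensional and closed under differentiation. The functions in Lemma~\ref{Lrank} are now continuous, so we may fix $z$. It follows that, for each $g\in U$, the functions $g\circ S_{r,\varepsilon}$ span a finite-dimensional space.

\emph{Step 2: The form of $H_r$.} We have $\varphi'\ge0\ge\psi'$, and the analytic function $\varphi'-\psi'$ is not identically zero. Hence $H_r'(-\delta(r))>0$ for all but countably many $r\in J$. Fix such an $r$, and put $K(x)=H_r(x-\delta(r))$. Then $K\in U$, $K(0)=0$, and $K'(0)>0$. With $\zeta=S_{r,\varepsilon}(y)-\delta(r)$, equation \eqref{star} reads
\[
K(-\zeta)+\varepsilon K(y-\zeta)=0.
\]
For $g\in U$, Lagrange inversion shows that the coefficient of $\varepsilon^n$ in $g(\zeta)$ is
\[
\gamma_n(y)=\frac1n\Res_{\zeta=0}\frac{g'(\zeta)\,K(y-\zeta)^n}{(-K(-\zeta))^n}.
\]
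These coefficients are pointwise limits of difference quotients in $\varepsilon\ge0$. By Step 1, they span a finite-dimensional space. They are exponential polynomials in $y$, so only finitely many monomials $y^ke^{\mu y}$ occur in all of them together.

Let $\mu$ be an extreme point of the convex hull of the exponents of $K$. Let $cx^qe^{\mu x}$ be the term of $K$ of highest degree with this exponent, and suppose $(\mu,q)\ne(0,0)$. The only way to write $n\mu$ as a sum of $n$ exponents of $K$ is $\mu+\dots+\mu$. Hence the coefficient of $y^{nq}e^{n\mu y}$ in $\gamma_n$ is
\[
\frac{c^n}{n}\Res_{\zeta=0}\frac{g'(\zeta)}{Z(\zeta)^n},\qquad\text{where } Z(\zeta)=-K(-\zeta)e^{\mu\zeta}.
\]
These monomials differ for different $n$, so the residue vanishes for all large $n$. We have $Z(0)=0$ and $Z'(0)\ne0$. By Lagrange inversion again, the residue divided by $n$ is the $n$th Taylor coefficient of $g\circ Z^{-1}$. Therefore \emph{every $g\in U$ is a polynomial in $Z$}, near $0$ and hence on the whole complex plane.

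If $K$ has no non-zero exponent, it is a polynomial of degree $q\ge1$. Then $g(\zeta)=\zeta$ belongs to $U$, and it can be a polynomial in $Z$ only if $q=1$.

Otherwise, take a non-zero extreme exponent $\mu$. Applying a suitable polynomial in $d/dx$ to $K$ shows that $e^{\mu x}\in U$. So $e^{\mu\zeta}=\Pi(Z(\zeta))$ for a polynomial $\Pi$ of some degree $n\ge1$. The non-constant entire function $Z$ omits every root of $\Pi$. By Picard's little theorem, $\Pi$ has a single root $a$. As $Z(0)=0$, we get $Z(\zeta)=a(1-e^{\mu\zeta/n})$, that is,
\[
K(x)=a\bigl(e^{(1-1/n)\mu x}-e^{\mu x}\bigr).
\]
Thus $K$ has exactly one exponent besides $\mu$, and it has smaller modulus. That exponent is extreme too. If it were non-zero, the same argument would show that $\mu$ has the smaller modulus. Hence $n=1$.

In both cases $H_r'$ is a non-zero multiple of $e^{\mu x}$, where $\mu=K''(0)/K'(0)$ is real.

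\emph{Step 3: The parameters.} Take three different admissible values of $r$. The three functions $H_r'$ satisfy a linear relation in which no coefficient is zero, so they have the same exponent $\lambda$. Consequently,
\[
\varphi=1+\alpha\chi_\lambda,\qquad\psi=1-\beta\chi_\lambda,\qquad\text{with }\alpha,\beta\ge0\text{ and }\alpha+\beta>0.
\]
Using \eqref{leaf} for $r$ and $1-r$ gives $\varphi(x)\varphi(-x)=\psi(x)\psi(-x)$ on $I$. Comparison of the coefficients of $x^2$ yields $\alpha\lambda-\alpha^2=-\beta\lambda-\beta^2$, so $\lambda=\alpha-\beta$. The change of unit $x\mapsto(\alpha+\beta)x$ makes $\alpha+\beta=1$. Then \eqref{law} holds with $\theta=\beta$.
\end{proof}

\begin{lemma} \label{Lid}
The method coincides with $R^\theta$ on every problem.
\end{lemma}

\begin{proof}
Let $s$ solve \eqref{bal}, put $\omega_j=[j]-s_j$, and let $\omega_i$ be maximal. By (S), we have $[j]\le[i]+s_j-s_i-\varepsilon_j$, where $\varepsilon_j=0$ if $\omega_j=\omega_i$, and $\varepsilon_j$ is a suitable positive number otherwise. Inequality \eqref{ineq} becomes
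\[
\sum_j\bigl[c_{ij}-c_{ji}+c^\theta_{ij}\,\chi_\lambda(s_j-s_i-\varepsilon_j)\bigr]\ge0.
\]
Without the $\varepsilon_j$, the sum is zero by \eqref{bal}. Since $\chi_\lambda$ is strictly increasing, $\omega_j$ is maximal whenever $c^\theta_{ij}>0$. The matrix $C^\theta$ is irreducible, so all $\omega_j$ are equal. Hence the journals are ranked by $s$.
\end{proof}

\subsection{Proofs of the main results}

If $0<\theta<1$, the strictly increasing function $\varphi$ in \eqref{law} has a zero $-L<0$. It is given by $e^{-\lambda L}=\theta/(1-\theta)$ for $\lambda\ne0$, and by $L=2$ for $\lambda=0$.

\begin{proof}[Proof of Theorem~\ref{T1} and Corollary~\ref{C1}]
Under $WSC$ and $RED$, the method is $R^\theta$ by Lemma~\ref{Lid}. By Lemma~\ref{Lred} and \eqref{leaf}, $\varphi$ is positive on $\R$, so $\theta\in\{0,1\}$. The converse and the uniqueness of reductions are in Lemma~\ref{Lsuff}. The corollary follows from Example~\ref{Ex}.
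\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Lemma~\ref{Lid} shows that (a) implies (c), and (b) trivially implies (a). The remaining statements follow from Lemma~\ref{Lsuff} and Example~\ref{Ex}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C2}]
The entries of $E^*$ form a finite summary, so the method is some $R^\theta$. Suppose that $0<\theta<1$.

We first show that consecutive scores differ by at most $L$ in any problem. Otherwise, let $N^+$ be the set of journals above a larger gap. After multiplication by $e^{\lambda s_i}$, the summand in \eqref{bal} is antisymmetric in $i$ and $j$. Adding the equations of $N^+$ therefore gives
\[
\sum_{i\in N^+,\,j\notin N^+}e^{\lambda s_i}\bigl[c_{ij}\varphi(s_j-s_i)-c_{ji}\psi(s_j-s_i)\bigr]=0.
\]
But $\varphi<0<\psi$ at all these arguments, so the sum is negative by irreducibility.

Let $E$ consist of a long path of successive $(1,2/3)$-leaves from $1$ to $2$, together with $c_{13}=c_{31}=1$. Then $s_2-s_1$ is proportional to the length of the path. The matrix $E^*$ is irreducible and must give the same difference, as one sees by attaching a copy of the path to journal $1$ in the field. However, in $E^*$ this difference is at most $(|X^*|+2)L$, a contradiction.
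\end{proof}

\begin{remark}
The axioms $WSC$, $FS$, $BJI$, and $CON$ are logically independent, as are $WSC$ and $RED$.
\begin{itemize}
\item The method that always ties all journals satisfies $RED$, $FS$, $BJI$, and $CON$, but not $WSC$.

\item The maximum likelihood scores of \citet{BT1952} solve \eqref{bal} with $\varphi(x)=2e^x/(1+e^x)$ and $\psi=2-\varphi$. The arguments of Lemma~\ref{Lsuff} give $SC$, $BJI$, and $CON$. So this ranking is neither $R^0$ nor $R^1$. The end of every path of leaves is tied with a suitable single leaf at its root, which the bound $L$ excludes for the other $R^\theta$. Hence it violates $FS$ and $RED$.

\item The scores defined by $s_i=\sum_j[c_{ij}-c_{ji}+m_{ij}(s_j-s_i)]$, a generalised row sum \citep{Chebotarev1994}, satisfy $SC$, $CON$, and $FS$ by the arguments used for least squares. Unlike any $R^\theta$, they do not tie a $(1,2/3)$-leaf and a $(2,2/3)$-leaf attached to a single journal. Hence $BJI$ fails.

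\item Rank by the least squares scores $s$, and break ties by the solution $s'$ of $\sum_jm_{ij}[s'_j-s'_i+(s_j-s_i)^3]=0$. Applying the arguments of Lemma~\ref{Lsuff} first to $s$ and then to $s'$ gives $SC$ and $BJI$. After elimination, an environment contributes polynomials of degree at most three in $(s_B,s'_B)$, so $FS$ holds. For small $x>0$, a leaf with score difference $2x$ from its root is ranked below the end of a path from that root with two differences $x$. Any improvement of the leaf reverses this order, so $CON$ fails.
\end{itemize}
\end{remark}

\section{Conclusions} \label{S5}

The conflict between self-consistency and aggregation is not peculiar to the summation of citations. In our setting, no rule for eliminating journals preserves a self-consistent ranking, and the theorems describe two ways out. If self-consistency is weakened, the Pinski--Narin method and its dual become available, and nothing else does. If the aggregate may be any finite summary, then self-consistency can be kept, and continuity and bridge journal independence lead exactly to the random walker methods with $0<\theta<1$.

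The scope of these findings should be kept in mind. We have assumed irreducible networks, ignored self-citations and article counts, and used self-consistency with real weights. Corollary~\ref{C1} concerns elimination rather than merging, while Corollary~\ref{C2} covers merging but needs two auxiliary axioms and a continuous rule. Neither therefore formally contains the theorem of \citet{Csato2019}.

We have also asked for exact preservation of the ranking in every field. For methods without a finite summary, such as Bradley--Terry, it remains to be seen how many parameters are needed to reach a given accuracy.

\end{document}
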